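# Message Passing with Adaptive Structure: Sharp Step Sizes, Linear Convergence, and Size-Independent Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing with adaptive structure (ASMP) builds graph neural network layers by alternately denoising the node features and the graph. Its convergence theorem, due to Zhang, Lu, Huang and Zhao, claims an $O(1/K)$ rate after $K$ layers, with a structure step size of order $N^{-7/2}$ on $N$ nodes. We show that the claim of a stationary limit requires a correction of the feature update, and we prove a stronger theorem for the corrected scheme. The original structure update tolerates steps of order $1/N$, and we determine the sharp constant. With a rank-one damping term, the step sizes and the depth needed for a given average residual become independent of $N$. On every graph, the convergence is linear for almost every feature matrix. Two projections remove all assumptions on the iterates. For the uncorrected recursion, we prove convergence to a fixed point at an explicit size-independent linear rate, under a condition on the input alone.

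## 1 Introduction

Many graph neural network (GNN) layers can be read as iterations of an algorithm for graph signal denoising [2, 3]. When the graph is noisy or has been attacked, it is natural to denoise it as well. Zhang, Lu, Huang and Zhao [1] do so inside the propagation rule. Each layer of their ASMP scheme updates first the features and then a weighted adjacency matrix.

The main theorem of [1] asserts convergence to a stationary point of the joint denoising objective. It assumes bounds on all iterates, gives a sublinear rate, and needs a structure step of order $N^{-7/2}$. Its authors observe that the step sizes learned in practice violate their condition. The general theory of alternating proximal methods [4, 5, 6] does not close this gap, since it takes the curvature bounds and the Kurdyka–Łojasiewicz (KL) exponent as inputs.

In this work, we determine these quantities from the form of the degree normalization. We also address an error: the feature update in [1] is not a gradient step, and its limit need not be stationary. Our contributions are as follows.

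- We introduce a corrected scheme, balanced ASMP (B-ASMP), and prove that it converges to a stationary point under the assumptions of [1]. The rate is linear for almost every feature matrix. A projected version needs neither assumption.
- For the structure update of [1], we enlarge the admissible step from order $N^{-7/2}$ to order $1/N$. Both the exponent and the leading constant are optimal.
- With one additional scalar equation per node, the step sizes and the required depth no longer depend on $N$.
- For ASMP exactly as defined in [1], we prove size-independent linear convergence under an explicit degree condition, and we identify the limit.

## 2 Preliminaries and Background

Let $A\in\{0,1\}^{N\times N}$ be the adjacency matrix of a graph with self-loops. Its row sums $n_i$ have minimum $n_0$ and mean $\bar n$. The input features $X\in\mathbb R^{N\times M}$, the learned features $H$, and the learned structure $S\in[0,1]^{N\times N}$ have rows $x_i,h_i,s_i$, treated as column vectors. We write $Z=(H,S)$ and
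$$d_i=\mathbf 1^\top s_i,\qquad P=\operatorname{Diag}(d)^{-1}S,\qquad \bar P=\tfrac12(P+P^\top),\qquad \bar h_i=\sum_jP_{ij}h_j .$$
Unmarked norms are Euclidean or Frobenius. For a closed convex set $\mathcal C$, the projection is $\Pi_{\mathcal C}$ and the normal cone is $\mathcal N_{\mathcal C}$. Entrywise clipping to $[0,1]$ is denoted by $\Pi$.

### 2.1 ASMP as Joint Signal and Structure Denoising

Fix $\lambda>0$ and $\gamma,\mu_1,\mu_2\ge0$ with $a:=\gamma+\mu_2>0$. The problem in [1] is to minimize
$$p(H,S)=\|H-X\|^2+\lambda\operatorname{Tr}\bigl(H^\top(I-P)H\bigr)+\gamma\|S-A\|^2+\mu_1\sum_{i,j}S_{ij}+\mu_2\|S\|^2 \tag{1}$$
over $H\in\mathbb R^{N\times M}$ and $S\in[0,1]^{N\times N}$. We have written the $\ell_1$-norm as a sum, so $p$ is smooth wherever all $d_i>0$. Define $b_i,u_i\in\mathbb R^N$ by
$$b_{ij}=2\gamma A_{ij}-\mu_1,\qquad u_{ij}=\langle h_i,h_j-\bar h_i\rangle .$$
Then
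$$\nabla_Hp=2\bigl(H-X+\lambda(I-\bar P)H\bigr),\qquad \nabla_{s_i}p=2as_i-b_i-\lambda u_i/d_i. \tag{2}$$
A point is *stationary* if $\nabla_Hp=0$ and $0\in\nabla_{s_i}p+\mathcal N_{[0,1]^N}(s_i)$ for all $i$.

All schemes in this paper start at $Z^0=(X,A)$. The recursion of [1] is
$$\begin{aligned}H^{k+1}&=(1-2\eta_1-2\eta_1\lambda)H^k+2\eta_1\lambda P^kH^k+2\eta_1X,\\ S^{k+1}&=\Pi\bigl(S^k-\eta_2\nabla_Sp(H^{k+1},S^k)\bigr),\end{aligned}\tag{ASMP}$$
where superscripts $k$ on matrices index the layers.

### 2.2 The Existing Convergence Statement

The analysis in [1] uses two assumptions, with constants $B,c>0$.

**Assumption 1.** $\|h_i^k\|\le B$ for all $i$ and $k$.

**Assumption 2.** $d_i^k\ge c$ for all $i$ and $k$.

Under them, [1, Theorem 4] states that ASMP converges to a stationary point whenever
$$0<\eta_1<\frac1{1+2\lambda},\qquad 0<\eta_2<\Bigl(a+\bigl(1+\tfrac{N^{3/2}}c\bigr)\frac{\lambda N^2B^2}{c^2}\Bigr)^{-1}, \tag{3}$$
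with an $O(1/K)$ bound on the smallest squared increment. However, ASMP uses $P$ where the gradient (2) has $\bar P$. A fixed point of ASMP is therefore stationary only if $(P-P^\top)H=0$.

**Example 3.** Take the three-node path with self-loops, $M=1$, $X=\mathbf 1$ and $\mu_1=\mu_2=0$. Since $P\mathbf 1=\mathbf 1$ and $u_i=0$, ASMP stays at $(\mathbf 1,A)$ for all step sizes, and both assumptions hold. Yet
$$\nabla_Hp=\lambda(\mathbf 1-P^\top\mathbf 1)=\lambda\bigl(\tfrac16,-\tfrac13,\tfrac16\bigr)^\top\ne0 .$$

Thus either the feature update or the description of the limit must change. Section 3.2 takes the first route and Section 3.3 the second.

## 3 The Proposed Message Passing Scheme

We first locate the source of the dependence on $N$. We then define the layer and state its guarantees, and finally return to the original recursion. Throughout,
$$\ell=\frac{2\lambda B^2}{c^2},\qquad v_i=\frac12\mathbf 1+\frac{u_i}{4B^2}.$$
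If all $\|h_j\|\le B$, then $|u_{ij}|\le2B^2$, so $v_i\in[0,1]^N$.

### 3.1 A Design Principle Based on Rank-One Curvature

For fixed $H$, the objective separates over the rows of $S$. Each row has an exact expansion, proved in Appendix B.

**Lemma 4.** Replace $s_i$ by $s_i+\Delta$, and suppose that the old and new degrees $d_i,d_i'$ are positive. Put $t=v_i^\top\Delta$ and $r=(\mathbf 1-v_i)^\top\Delta$. Then $p$ changes by exactly
$$\langle\nabla_{s_i}p,\Delta\rangle+a\|\Delta\|^2+\ell_i(t^2-r^2),\qquad \ell_i=\frac{2\lambda B^2}{d_id_i'}. \tag{4}$$

The normalization therefore contributes positive curvature only through the rank-one term $t^2\le N\|\Delta\|^2$. We can either shorten the whole step by a factor of order $N$, or damp this single direction.

### 3.2 B-ASMP: Balanced Message Passing with Adaptive Structure

Unless stated otherwise, let $\mathcal B=\mathbb R^M$ and $\mathcal C=[0,1]^N$.

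**Updating the features.** We use the gradient (2), with a shorter step at nodes that carry a large total weight in $\bar P$:
$$h_i^{k+1}=\Pi_{\mathcal B}\Bigl(h_i^k-\frac{\eta_1}{w_i}\nabla_{h_i}p(Z^k)\Bigr),\qquad w_i=\frac{1+\lambda+\lambda[\bar P^k\mathbf 1]_i}{1+2\lambda}. \tag{5}$$

**Updating the structure.** Fix a damping parameter $\beta\ge0$. With $\nabla_{s_i}p$ and $v_i$ evaluated at $(H^{k+1},S^k)$, set
$$s_i^{k+1}=\arg\min_{s\in\mathcal C}\ \langle\nabla_{s_i}p,s-s_i^k\rangle+\frac{\|s-s_i^k\|^2}{2\eta_2}+\frac\beta2\bigl(v_i^\top(s-s_i^k)\bigr)^2 . \tag{6}$$

We call (5)–(6) B-ASMP. Given the gradient, step (6) can be computed exactly in $O(N\log N)$ operations per row (Appendix B).

**Remark 5 (Special cases).** For $\beta=0$, step (6) is the structure update of ASMP. If $P^k$ is also symmetric, then $w_i=1$ and the two layers coincide.

We measure stationarity by the average residual per node,
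$$\mathcal R(Z)=\frac1N\sum_i\Bigl(\|h_i-\Pi_{\mathcal B}(h_i-\nabla_{h_i}p)\|+\operatorname{dist}_\infty\bigl(0,\nabla_{s_i}p+\mathcal N_{\mathcal C}(s_i)\bigr)\Bigr),$$
where $\operatorname{dist}_\infty$ uses the maximum norm. For $\mathcal B=\mathbb R^M$, the first term is $\|\nabla_{h_i}p\|$. The residual vanishes exactly at stationary points.

**Theorem 6.** Suppose that the iterates of B-ASMP satisfy Assumptions 1 and 2, and that
$$0<\eta_1<\frac1{1+2\lambda},\qquad 0<\eta_2<\frac1{a+N(\ell-\beta)_+}. \tag{7}$$

**(i) Convergence.** The sequence $Z^k$ has finite length and converges to a stationary point $Z^*$ of (1). Moreover,
$$\min_{0\le k<K}\|Z^{k+1}-Z^k\|^2\le\frac{p(Z^0)-p(Z^*)}{\rho K}, \tag{8}$$
where $\rho=\min\{\frac34(\frac1{\eta_1}-1-2\lambda),\ \frac1{\eta_2}-a-N(\ell-\beta)_+\}$. The left side of (8) is also $o(K^{-2})$.

**(ii) Linear rate.** For every $A,\lambda,\gamma,\mu_1,\mu_2$, there is a Lebesgue-null set $\mathcal E\subset\mathbb R^{N\times M}$, independent of $B,c,\beta$ and the step sizes, with the following property. If $X\notin\mathcal E$, then
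$$\|Z^k-Z^*\|\le C\kappa^k\quad\text{for all }k,$$
with instance-dependent constants $C<\infty$ and $\kappa<1$.

**(iii) Size-independent depth.** For $\eta_1=\frac1{2+4\lambda}$, $\eta_2=\frac1{2a}$ and $\beta=2\ell$,
$$\min_{1\le k\le K}\mathcal R(Z^k)^2\le\frac{(4+8\lambda+34\ell)\bigl(3\lambda B^2+(\mu_1+\mu_2)\bar n\bigr)}{K}. \tag{9}$$

*Proof.* See Appendix C. ∎

For $\beta=0$, the second condition in (7) reads
$$\eta_2<\frac1{\gamma+\mu_2+2\lambda NB^2/c^2}.$$
Its size-dependent term is smaller than the one in (3) by the factor $\frac N2(1+N^{3/2}/c)$. For $\beta\ge\ell$, that term disappears.

Some restriction on the features is natural, because $p$ is unbounded below once $\lambda(\sqrt N-1)>2$. Indeed, for $S=\mathbf 1e_1^\top$, the matrix $\bar P$ has the eigenvalue $(1+\sqrt N)/2$. The next result enforces the two bounds instead of assuming them.

**Theorem 7.** Choose $B>0$ with $B\ge\max_i\|x_i\|$, and $0<c\le n_0$. Run B-ASMP with step sizes (7) and
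$$\mathcal B=\{h:\|h\|\le B\},\qquad\mathcal C=\{s\in[0,1]^N:\mathbf 1^\top s\ge c\}.$$
Then (i) and (iii) hold with no assumption on the iterates, where stationarity refers to minimizing $p$ over $\mathcal B^N\times\mathcal C^N$. For fixed $A,B,c,\gamma,\mu_1,\mu_2$ and all but finitely many $\lambda$, the convergence is linear for almost every $X\in\mathcal B^N$.

*Proof.* Appendix C treats both choices of $(\mathcal B,\mathcal C)$. ∎

### 3.3 Linear Convergence of the Original ASMP

The feature step of ASMP is a contraction in the largest row norm. This gives a guarantee for the unmodified architecture.

**Theorem 8.** Let $X\neq0$, $0<\mu_1<2\gamma$, $0<\eta_1<\frac1{1+2\lambda}$ and $0<\eta_2\le\frac1{2a}$. Define
$$\sigma=\frac{2\gamma-\mu_1}{2a},\quad q=|1-2\eta_1(1+\lambda)|+2\eta_1\lambda,\quad\omega=\frac{2\eta_1}{1-q},\quad B=\omega\max_i\|x_i\| .$$
Suppose that the minimum degree of the input graph satisfies
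$$n_0\ge\frac{4\lambda B^2}{\sigma}\max\Bigl\{\frac1{\mu_1},\ \frac{4(1+4\omega\lambda)}{a\sigma}\Bigr\}. \tag{10}$$
Then the iterates of ASMP satisfy Assumptions 1 and 2 with this $B$ and $c=\sigma n_0/2$. They converge to a fixed point $(H^*,S^*)$, and
$$\max_{i,j}|S^k_{ij}-S^*_{ij}|\le\kappa^k,\qquad\max_i\|h_i^k-h_i^*\|\le\frac{8\omega\lambda B}{\sigma}\kappa^k,$$
where $\kappa=\max\{\frac{1+q}2,1-a\eta_2\}<1$. The limit satisfies $H^*=(I+\lambda(I-P^*))^{-1}X$, and $S^*$ is stationary for $p(H^*,\cdot)$.

*Proof.* See Appendix D. ∎

Under (10), ASMP reweights the existing edges and creates none. The condition holds on every graph once $(\gamma,\mu_1,\mu_2)$ is multiplied by a sufficiently large factor, which does not depend on $N$.

## 4 Tightness of the Guarantees

We now test Theorem 6 on explicit instances. The two propositions are proved in Appendix E.

### 4.1 Step Size

**Proposition 9.** For every $\theta>1$, there are instances with $N\to\infty$, $N\ell/a\to\infty$, $\eta_1<1/(1+2\lambda)$ and
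$$\eta_2(a+N\ell)\to\theta,$$
on which Assumptions 1 and 2 hold but $S^k$ does not converge. This is true both for ASMP and for B-ASMP with $\beta=0$.

Hence neither the power of $N$ nor the constant $2$ in $2\lambda NB^2/c^2$ can be reduced.

### 4.2 Convergence Rate

The exceptional set in Theorem 6(ii) cannot be dropped.

**Proposition 10.** Let $N=2$, $A=\mathbf 1\mathbf 1^\top$, $X=(\frac{16}9,-\frac{16}9)^\top$, $\lambda=\gamma=1$, $\mu_1=\mu_2=\beta=0$, $\eta_1=\frac14$ and $0<\eta_2\le\frac17$. Then the hypotheses of Theorem 6 hold, and $\|Z^k-Z^*\|=\Omega(1/k)$.

### 4.3 Depth

Larger steps translate into fewer layers. Take a regular graph of fixed degree $n$, with $X=\mathbf 1$, $\lambda=\gamma=\mu_2=1$, $\mu_1=0$, $B=1$ and $c=n/2$.

For $\beta=0$ and $\eta_2\le\frac14$, both schemes keep $H=\mathbf 1$, create no edges, and give every edge the weight $\frac12+\frac12(1-4\eta_2)^k$. Thus $\mathcal R(Z^k)=2(1-4\eta_2)^k$, and reaching $\mathcal R\le1$ takes at least $1/(8\eta_2)$ layers. This is $\Omega(N^{7/2})$ under (3), and $\Omega(N)$ under (7).

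With the parameters of Theorem 6(iii), all edges share one weight and all non-edges another, so again $H=\mathbf 1$. A step that lowers a degree has $S^{k+1}\ge A/2$ entrywise, by (12) below. Both assumptions therefore hold, and (9) shows that $O(1)$ layers suffice.

## 5 Conclusion

The dependence of the ASMP structure step on the graph size comes from one direction in each row. This observation gives the sharp step size for the original update, and a damped update with size-independent guarantees. With the feature gradient corrected, the convergence is linear for almost all inputs. We have not settled whether the uncorrected recursion always converges for small steps when (10) fails, and we make no claim about classification accuracy.

## References

1. Z. Zhang, S. Lu, Z. Huang, Z. Zhao. ASGNN: Graph neural networks with adaptive structure. arXiv:2210.01002, 2022.
2. Y. Yang et al. Graph neural networks inspired by classical iterative algorithms. ICML, 2021.
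3. Z. Zhang, Z. Zhao. Towards understanding graph neural networks: An algorithm unrolling perspective. arXiv:2206.04471, 2022.
4. J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146, 2014.
5. H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.
6. E. Chouzenoux, J.-C. Pesquet, A. Repetti. A block coordinate variable metric forward–backward algorithm. *J. Global Optim.* 66, 2016.
7. S. Becker, M. J. Fadili. A quasi-Newton proximal splitting method. arXiv:1206.1156, 2012.
8. W. Dinkelbach. On nonlinear fractional programming. *Management Sci.* 13, 1967.
9. G. Li, T. K. Pong. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* 18, 2018.
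10. G. C. Bento, B. S. Mordukhovich, T. S. Mota, A. Soubeyran. Convergence rates for the alternating minimization algorithm in structured nonsmooth and nonconvex optimization. arXiv:2601.22850, 2026.
11. D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. arXiv:1504.07694, 2015.
12. C. Yan, F. Zhao, D. Zhu, W. Liu, Q. Wang. Decoupled structure-feature alignment via alternating optimization for graph learning. arXiv:2607.11577, 2026.
13. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
14. V. Guillemin, A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
15. P. H. Calamai, J. J. Moré. Projected gradient methods for linearly constrained problems. *Math. Program.* 39, 1987.

## Appendix A. Related Work on Alternating Optimization and Unrolled GNNs

The objective, the alternating design and the undamped structure update are from [1], which is the closest work. A later version is titled *Graph Neural Networks with Adaptive Structures*. We had access only to its abstract, so our comparisons refer to the arXiv text. Yang et al. [2] combine edge reweighting with diagonally preconditioned propagation for a different energy. Yan et al. [12] analyze an alternation over network weights rather than over $(H,S)$.

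Steps (5)–(6) belong to the family of variable metric block methods [6]. Proximal steps in a diagonal-plus-rank-one metric are due to Becker and Fadili [7]. The ratio identity behind Lemma 4 also underlies Dinkelbach's method [8]. Our contribution here is the metric suited to (1), with the resulting upper and lower bounds.

Passing from descent to finite length is standard [4, 5], as is deriving rates from a known KL exponent [9, 10]. Our use of Sard's theorem with a dimension count follows the approach of Drusvyatskiy, Ioffe and Lewis [11]. Their generic results for semi-algebraic functions perturb all variables linearly. In (1), varying $X$ leaves the $N^2$ structure variables unperturbed, and Lemmas 13 and 14 supply the additional argument.

## Appendix B. Derivation of the Structure Step

### B.1 Proof of Lemma 4

Drop the index $i$, and put $g=Hh_i$, $\phi(s)=g^\top s/\mathbf 1^\top s$ and $s'=s+\Delta$. The part of $p$ that depends on $s$ is $a\|s\|^2-b^\top s-\lambda\phi(s)$. Since $u=g-\phi(s)\mathbf 1$, we have $u^\top s=0$ and
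$$\phi(s')-\phi(s)=\frac{u^\top s'}{d'}=\frac{u^\top\Delta}{d'}.$$
By (2), the change in $p$ is
$$\langle\nabla_sp,\Delta\rangle+a\|\Delta\|^2+\lambda u^\top\Delta\Bigl(\frac1d-\frac1{d'}\Bigr).$$
Substituting $d'-d=t+r$ and $u^\top\Delta=2B^2(t-r)$ gives (4). ∎

The same computation gives $u'=u-(u^\top\Delta/d')\mathbf 1$, and hence
$$\nabla_sp(s')-\nabla_sp(s)=2a\Delta+\ell_i(t+r)\frac u{2B^2}+\ell_i(t-r)\frac d{d'}\mathbf 1 . \tag{11}$$

### B.2 Computation of the Damped Step

For $\mathcal C=[0,1]^N$, the optimality condition of (6) is $s_i^{k+1}=s(t)$, where
$$s(t)=\Pi\bigl(s_i^k-\eta_2(\nabla_{s_i}p+\beta tv_i)\bigr),\qquad t=v_i^\top(s(t)-s_i^k). \tag{12}$$
The function $t-v_i^\top(s(t)-s_i^k)$ is continuous and piecewise linear, with slopes at least one and at most $2N$ breakpoints. Sorting the breakpoints and bisecting finds its unique root, as in [7].

## Appendix C. Proof of Theorems 6 and 7

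In both settings, the iterates lie in the compact convex set
$$\mathcal K=\{(H,S):\|h_i\|\le B,\ s_i\in[0,1]^N,\ d_i\ge c\ \text{ for all }i\}.$$
We prove descent first, then convergence, the linear rate, and the depth bound.

### C.1 Sufficient Descent

Define
$$D_H^k=p(Z^k)-p(H^{k+1},S^k),\qquad D_S^k=p(H^{k+1},S^k)-p(Z^{k+1}).$$
Let $\Delta_i=s_i^{k+1}-s_i^k$, and let $t_i,r_i,\ell_i$ be the corresponding quantities of Lemma 4. Note that $0<\ell_i\le\ell$.

**Lemma 11.** We have $w_i\ge\frac34$, $\sum_iw_i=N$, and
$$D_H^k\ge\Bigl(\frac1{\eta_1}-1-2\lambda\Bigr)\sum_iw_i\|h_i^{k+1}-h_i^k\|^2, \tag{13}$$
$$D_S^k\ge\sum_i\Bigl[\Bigl(\frac1{\eta_2}-a\Bigr)\|\Delta_i\|^2+(\beta-\ell)t_i^2+\ell_ir_i^2\Bigr]. \tag{14}$$

*Proof.* The entries of $\bar P\mathbf 1$ are at least $\frac12$ and sum to $N$. This gives the claims about $w$. For $z\in\mathbb R^N$,
$$z^\top\bigl(\operatorname{Diag}(\bar P\mathbf 1)+\bar P\bigr)z=\tfrac12\sum_{i,j}\bar P_{ij}(z_i+z_j)^2\ge0.$$
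Therefore $Q:=I+\lambda(I-\bar P)\preceq(1+2\lambda)\operatorname{Diag}(w)$.

Put $Y=H^{k+1}-H^k$, with rows $y_i$. Since $p$ is quadratic in $H$,
$$-D_H^k=\langle\nabla_Hp,Y\rangle+\operatorname{Tr}(Y^\top QY).$$
The projection in (5) gives $\langle\nabla_{h_i}p,y_i\rangle\le-w_i\|y_i\|^2/\eta_1$, and (13) follows.

The variational inequality of (6), tested at $s_i^k$, gives
$$\langle\nabla_{s_i}p,\Delta_i\rangle\le-\|\Delta_i\|^2/\eta_2-\beta t_i^2 .$$
Inserting this into (4) and summing over the rows proves (14). ∎

Since $t_i^2\le N\|\Delta_i\|^2$, we conclude that
$$p(Z^k)-p(Z^{k+1})\ge\rho\|Z^{k+1}-Z^k\|^2 . \tag{15}$$

### C.2 Convergence

We use the following special case of [5, Theorem 2.9], in which $\partial$ is the limiting subdifferential.

**Lemma 12 ([5]).** Let $\Psi$ be proper, lower semicontinuous, semi-algebraic, and continuous on its closed domain. Let $(Z^k)$ be a bounded sequence in that domain. Suppose that, for constants $\rho,L>0$ and all $k$,
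$$\Psi(Z^k)-\Psi(Z^{k+1})\ge\rho\|Z^{k+1}-Z^k\|^2,\qquad\operatorname{dist}(0,\partial\Psi(Z^{k+1}))\le L\|Z^{k+1}-Z^k\|.$$
Then the sequence has finite length, and its limit satisfies $0\in\partial\Psi(Z^*)$.

Let $\Psi=p$ on $\{Z\in\mathcal B^N\times\mathcal C^N:\text{all }d_i\ge c/2\}$, and $\Psi=+\infty$ elsewhere. On $\mathcal K$, we have $\partial\Psi=\nabla p+\mathcal N_{\mathcal B^N\times\mathcal C^N}$. By the optimality conditions of (5)–(6), the set $\partial\Psi(Z^{k+1})$ contains the vector $\xi^{k+1}$ with feature blocks
$$\nabla_{h_i}p(Z^{k+1})-\nabla_{h_i}p(Z^k)-w_i(h_i^{k+1}-h_i^k)/\eta_1$$
and structure blocks
$$\zeta_i=\nabla_{s_i}p(Z^{k+1})-\nabla_{s_i}p(H^{k+1},S^k)-\Delta_i/\eta_2-\beta t_iv_i. \tag{16}$$
The gradient $\nabla p$ is Lipschitz on $\mathcal K$, and $w_i$ and $v_i$ are bounded. Thus, for some $L$,
$$\|\xi^{k+1}\|\le L\|Z^{k+1}-Z^k\|. \tag{17}$$

Lemma 12 gives finite length and a stationary limit. Summing (15) gives (8). Finally,
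$$\min_{k<K}\|Z^{k+1}-Z^k\|\le\frac2K\sum_{k\ge\lfloor K/2\rfloor}\|Z^{k+1}-Z^k\|=o(1/K).$$
This proves (i).

### C.3 Linear Rate

A critical point of a smooth function on a manifold is *degenerate* if its Hessian has a nonzero kernel.

**Lemma 13.** Let $E$ be the affine hull of a face of $\mathcal C$, and let $b,g\in\mathbb R^N$. For $\tau>0$, consider
$$F_\tau(s)=a\|s\|^2-b^\top s-\tau\frac{g^\top s}{\mathbf 1^\top s}\qquad\text{on }E\cap\{\mathbf 1^\top s>0\}.$$
Each $F_\tau$ has finitely many critical points, and only finitely many $\tau$ admit a degenerate one.

*Proof.* If $d=\mathbf 1^\top s$ is constant on $E$, then $F_\tau$ is a strongly convex quadratic and both claims hold.

Otherwise, $E$ fixes some coordinates at $0$ or $1$ and leaves a nonempty set $J$ free. Let $V$ be the space of vectors supported on $J$ with zero sum. Write
$$s=s_0+d\,\mathbf 1_J/|J|+z,\qquad z\in V,$$
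where $s_0\perp V$ is fixed and $\mathbf 1^\top s_0=0$. Let $b_V,g_V$ be the projections of $b,g$ onto $V$, and change variables to $z'=z-(b_V+\tau g_V/d)/(2a)$. Completing the square gives, up to a term independent of $s$,
$$F_\tau=a\|z'\|^2+\psi(d),\qquad\psi(d)=\alpha_2d^2+\alpha_1d+\nu_1\frac\tau d-\nu_2\frac{\tau^2}{d^2}.$$
The four coefficients do not depend on $\tau$, and $\alpha_2=a/|J|>0$, $\nu_2=\|g_V\|^2/(4a)\ge0$.

Critical points have $z'=0$ and $\psi'(d)=0$. Since $d^3\psi'(d)$ is a polynomial of degree four, there are at most four of them.

At a degenerate critical point, both $d\psi'$ and $d(d\psi')'$ vanish. With $\theta=\tau/d$, this means
$$2\alpha_2d^2+\alpha_1d-\nu_1\theta+2\nu_2\theta^2=0,\qquad4\alpha_2d^2+\alpha_1d+\nu_1\theta-4\nu_2\theta^2=0.$$
If $\nu_2>0$, the leading forms of these two polynomials in $(d,\theta)$ are coprime. The polynomials are then coprime as well, so Bézout's theorem leaves at most four solutions.

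If $\nu_2=0$, adding the equations gives $d=-\alpha_1/(3\alpha_2)$. The first equation becomes $\nu_1\theta=-\alpha_2d^2\ne0$, which has at most one solution. In both cases, $\tau=d\theta$ takes finitely many values. ∎

We attach a manifold $\mathcal M=\mathcal M_H\times\mathcal M_S$ to each point of $\mathcal K$, as follows.

- The $i$-th factor of $\mathcal M_H$ is the boundary sphere of $\mathcal B$ if $h_i$ lies on it, and $\mathbb R^M$ otherwise. In Theorem 6 it is always $\mathbb R^M$.
- The $i$-th factor of $\mathcal M_S$ is the affine hull of the smallest face of $\mathcal C$ containing $s_i$, intersected with $\{d_i>0\}$.

Only finitely many manifolds arise. The normal cone of $\mathcal B^N\times\mathcal C^N$ at a point is orthogonal to the manifold attached to that point.

**Lemma 14.** Fix such an $\mathcal M$. For almost every $X$, all critical points of $p|_{\mathcal M}$ are nondegenerate. This holds for every $\lambda>0$ if $\mathcal M_H=\mathbb R^{N\times M}$, and for all but finitely many $\lambda$ in general.

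*Proof.* We use the fiber dimension formula [13, Chapter 4]: if a semi-algebraic map has all its nonempty fibers of dimension $e$, its domain has the dimension of its image plus $e$. The sets on which the fiber dimension is constant are semi-algebraic. The empty set has dimension $-\infty$.

Let $n=\dim\mathcal M_H$. Let $\Sigma_\lambda$ consist of the $(H,S)\in\mathcal M$ for which $S$ is a degenerate critical point of $p(H,\cdot)|_{\mathcal M_S}$. This set is semi-algebraic, closed in $\mathcal M$, and independent of $X$.

*Step 1: $\dim\Sigma_\lambda<n$.* The Hessian in $S$ is block diagonal over the rows. At the features $\theta H$, row $i$ has the objective $F_\tau$ of Lemma 13, with $g=Hh_i$ and $\tau=\lambda\theta^2$. In particular, the projection of $\Sigma_\lambda$ to $H$ has finite fibers.

If $\mathcal M_H=\mathbb R^{N\times M}$, Lemma 13 also shows that the image of this projection meets every ray from the origin in a finite set. The image thus has empty interior, so $\dim\Sigma_\lambda<n$.

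In general, Lemma 13 shows that $\{(\lambda,H,S):(H,S)\in\Sigma_\lambda\}$ has finite fibers over $H$, and so has dimension at most $n$. Hence only finitely many slices $\Sigma_\lambda$ can have dimension $n$.

*Step 2: critical points in $\Sigma_\lambda$.* The matrix $X$ enters $p$ only through $-2\langle H,X\rangle+\|X\|^2$. For a given $(H,S)$, the matrices $X$ for which the derivative along $\mathcal M_H$ vanishes form an affine space of dimension $NM-n$. By Step 1, those $X$ that admit a critical point in $\Sigma_\lambda$ form a semi-algebraic set of dimension less than $NM$. This set is null.

*Step 3: the other critical points.* In a product chart inside $\mathcal M\setminus\Sigma_\lambda$, let $G(X,Z)$ be the gradient of $p|_{\mathcal M}$. At every zero of $G$, its derivative is surjective. Indeed, varying $X$ produces every vector whose $S$-component is zero. Varying $S$ produces every $S$-component, because the Hessian in $S$ is nonsingular.

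The parametric form of Sard's theorem [14, Chapter 2, §3] says that if $0$ is a regular value of a smooth map $G$, then it is a regular value of $G(X,\cdot)$ for almost every $X$. This is the required nondegeneracy. Countably many charts cover $\mathcal M\setminus\Sigma_\lambda$, which completes the proof. ∎

Let $\mathcal E$ be the union of the finitely many null sets from Lemma 14, and let $X\notin\mathcal E$. Consider a manifold $\mathcal M$ attached to infinitely many iterates. Then $Z^*\in\mathcal M$, since $\mathcal M\cap\mathcal K$ is closed.

At these iterates, the gradient of $p|_{\mathcal M}$ is the tangential part of $\xi^k$, which tends to zero by (17). Thus $Z^*$ is a critical point of $p|_{\mathcal M}$, and it is nondegenerate. Taylor expansion in a chart gives, for all large such $k$,
$$\|Z^k-Z^*\|\le C_1\|\xi^k\|,\qquad e_k:=p(Z^k)-p(Z^*)\le C_2\|Z^k-Z^*\|^2 .$$
There are finitely many manifolds, so these bounds hold for all large $k$ with common constants. Combining them with (17) and (15) yields
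$$0\le e_k\le C_3(e_{k-1}-e_k).$$
Hence $e_k$ decays geometrically. By (15), $\|Z^k-Z^*\|\le\sum_{j\ge k}\sqrt{e_j/\rho}$, which also decays geometrically. This proves (ii) and the last claim of Theorem 7.

### C.4 Size-Independent Depth

Write $\mathcal R=\mathcal R_H+\mathcal R_S$ for the feature and structure parts of the residual.

For a convex projection, $\theta\mapsto\|h-\Pi_{\mathcal B}(h-\theta g)\|/\theta$ is nonincreasing on $\theta>0$ [15, Lemma 2.2]. Since $\eta_1/w_i<1$,
$$\mathcal R_H(Z^k)\le\frac1{N\eta_1}\sum_iw_i\|h_i^{k+1}-h_i^k\|.$$
The Cauchy–Schwarz inequality, $\sum_iw_i=N$ and (13) now give
$$N\mathcal R_H(Z^k)^2\le(4+8\lambda)D_H^k. \tag{18}$$

For the structure part, fix a row and drop its index from $t,r,u,d$. Since $1/\eta_2=2a$, the terms proportional to $\Delta$ in (11) and (16) cancel. Also $|t-r|=|u^\top s'|/(2B^2)\le d'$, so
$$|t-r|\frac d{d'}=|t-r|\Bigl(1-\frac{t+r}{d'}\Bigr)\le|t-r|+|t+r|.$$
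Consequently,
$$\|\zeta_i\|_\infty\le\ell_i\bigl(2|t+r|+|t-r|\bigr)+2\ell|t|\le5\ell|t|+3\ell_i|r|,$$
and $\|\zeta_i\|_\infty^2\le34\ell(\ell t^2+\ell_ir^2)$. Summing over the rows and using (14) with $\beta=2\ell$,
$$N\mathcal R_S(Z^{k+1})^2\le\sum_i\|\zeta_i\|_\infty^2\le34\ell D_S^k. \tag{19}$$

By (18), (19) and the Cauchy–Schwarz inequality,
$$N\mathcal R(Z^k)^2\le(4+8\lambda+34\ell)(D_H^k+D_S^{k-1}).$$
The decrements for $k=1,\dots,K$ sum to at most $p(Z^0)-p(Z^*)$. Finally,
$$p(Z^0)\le2\lambda NB^2+(\mu_1+\mu_2)N\bar n,\qquad p(Z^*)\ge-\lambda NB^2 .$$
This proves (9) and completes the proof of both theorems. ∎

## Appendix D. Proof of Theorem 8

The condition on $\eta_1$ gives $q=\max\{1-2\eta_1,\ 2\eta_1(1+2\lambda)-1\}<1$. Also $0<\sigma<1$. Let $\mathcal D$ be the set of $(H,S)$ with all $\|h_i\|\le B$, with $S_{ij}\in[\sigma/2,1]$ on the edges of $A$, and with $S_{ij}=0$ elsewhere. It contains $(X,A)$, and its points satisfy $d_i\ge\sigma n_i/2$.

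**Invariance.** Denote one ASMP step by a superscript $+$. The feature step gives
$$\|h_i^+\|\le qB+2\eta_1B/\omega=B.$$
By (10), the structure step then has
$$|\lambda u_{ij}/d_i|\le\frac{4\lambda B^2}{\sigma n_0}\le\min\{\mu_1,a\sigma\}.$$
On a non-edge, the value before clipping is $\eta_2(\lambda u_{ij}/d_i-\mu_1)\le0$. On an edge, $b_{ij}=2a\sigma$, so that value is at least $(1-2a\eta_2)\sigma/2+a\eta_2\sigma=\sigma/2$. Thus ASMP maps $\mathcal D$ into itself.

**Contraction.** Equip $\mathcal D$ with the metric
$$E(Z,Z')=\max\Bigl\{\frac{\max_i\|h_i-h_i'\|}{8\omega\lambda B},\ \frac{\max_{i,j}|S_{ij}-S_{ij}'|}\sigma\Bigr\}.$$
For two points at distance $E$, we have $\|s_i-s_i'\|_1\le n_i\sigma E$. It follows that
$$\frac{|d_i-d_i'|}{d_i'}\le2E,\qquad\sum_j|P_{ij}-P_{ij}'|\le\frac{2\|s_i-s_i'\|_1}{d_i}\le4E .$$
Since $2\eta_1=\omega(1-q)$, the updated feature rows differ by at most
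$$8q\omega\lambda BE+8\eta_1\lambda BE=\tfrac{1+q}2\cdot8\omega\lambda BE .$$

In the structure step, the means $\bar h_i$ therefore differ by at most $(8\omega\lambda+4)BE$. This gives $|u_{ij}-u_{ij}'|\le(32\omega\lambda+4)B^2E$. By (10),
$$\lambda\Bigl|\frac{u_{ij}}{d_i}-\frac{u_{ij}'}{d_i'}\Bigr|\le\frac\lambda{d_i}\Bigl(|u_{ij}-u_{ij}'|+2B^2\frac{|d_i-d_i'|}{d_i'}\Bigr)\le\frac{16\lambda(1+4\omega\lambda)B^2}{\sigma n_0}E\le a\sigma E.$$
Clipping is nonexpansive, so the updated weights differ by at most
$$(1-2a\eta_2)\sigma E+a\eta_2\sigma E=(1-a\eta_2)\sigma E.$$
Hence ASMP is a $\kappa$-contraction of the complete metric space $\mathcal D$, and it has a unique fixed point $Z^*$ there.

**The limit.** The feature equation reads $(I+\lambda(I-P^*))H^*=X$, and this matrix is invertible by strict diagonal dominance. The structure equation is stationarity of $S^*$ for $p(H^*,\cdot)$. Since $\|h_i^*-x_i\|=\lambda\|h_i^*-\bar h_i^*\|\le2\lambda B$ and $\omega\ge1$, we have $E(Z^0,Z^*)\le1/\sigma$. Both error bounds follow. ∎

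## Appendix E. Proofs of the Tightness Results

### E.1 Proof of Proposition 9

Let $m$ be a large integer. Implied constants below depend only on $\theta$, and not on $m$ or $k$.

The graph is the disjoint union of two cliques with self-loops, on $V_-\cup\{o\}$ and on $V_+$, where $|V_-|=m$ and $|V_+|=m^4$. Take $M=1$ and $\chi=m^{5/2}$. Put $x_i=-\chi$ on $V_-$ and $x_i=\chi$ elsewhere. The parameters are
$$\lambda=m^{-6},\quad\gamma=1,\quad\mu_2=0,\quad\mu_1=\frac2{(m+2)^2},\quad\eta_1=\frac14,\quad\eta_2=\frac\theta{2m}.$$
Set $\epsilon=2\lambda(N+1)=O(m^{-2})$, $B=(1+\epsilon)\chi$ and $c=m$. Then $\lambda\chi^2=1/m$ and $N\ell\sim2m$, so $\eta_2(a+N\ell)\to\theta$.

We prove the following three statements by induction on $k$.

(a) $|h_i-x_i|\le\epsilon\chi$ for all $i$.

(b) Every original edge has weight at least $1-3/m^2$.

(c) The entries $S_{oj}$ with $j\in V_+$ have a common value $y/m^4$, where $0\le y\le2\theta+1$. All other non-edges have weight zero.

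They hold initially with $y=0$. For large $m$, they imply both assumptions.

*Features.* Both schemes have the form
$$h_i^+-x_i=(1-\alpha_i)(h_i-x_i)-\alpha_i\lambda\bigl(h_i-[\tilde PH]_i\bigr),$$
where $0<\alpha_i\le\frac23$ and $\tilde P\in\{P,\bar P\}$ has row sums at most $N$. Since $\lambda|h_i-[\tilde PH]_i|\le2\lambda(N+1)\chi=\epsilon\chi$, statement (a) persists.

*Original edges.* For large $m$, we have $|\lambda u_{ij}/d_i|\le3/m^2$ and $\mu_1\le2/m^2$. Therefore
$$1-S_{ij}^+\le(1-2\eta_2)(1-S_{ij})+5\eta_2/m^2,$$
which preserves (b).

*Non-edges outside row $o$.* For $i\in V_-$ and $j\in V_+$, we have $h_i,\bar h_i<0<h_j$, so $u_{ij}<0$. For $i\in V_+$, we have $\bar h_i\ge(1-\epsilon)\chi$, so $\lambda u_{ij}/d_i\le2\epsilon(1+\epsilon)/m^2<\mu_1$. All these entries remain zero.

*Row $o$.* The weights towards $V_+$ stay equal by symmetry. Up to relative errors $O(m^{-2})$, the row has degree $m+1+y$ and total weight $m$ on $V_-$. Together with (a), this gives, for $j\in V_+$,
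$$\frac{\lambda u_{oj}}{d_o}=\lambda\chi^2\frac{2m}{(m+1+y)^2}\bigl(1+O(m^{-2})\bigr)=\mu_1+\frac{4(1-y)}{m^3}+O(m^{-4}).$$
Multiplying the update of $S_{oj}$ by $m^4$, we obtain
$$y^+=\bigl[y+2\theta(1-y)+O(1/m)\bigr]_+ .$$
The bracket is at most $2\theta+O(1/m)$. So the upper clipping is inactive and (c) persists, which closes the induction.

The last recursion sends $0$ to $2\theta+O(1/m)$. It sends that value to $[4\theta(1-\theta)+O(1/m)]_+$, which is $0$ for large $m$. Thus $y$ alternates forever between zero and values near $2\theta$. ∎

### E.2 Proof of Proposition 10

By symmetry, $H=(h,-h)^\top$, the two off-diagonal weights share a value $s$, and $P$ is symmetric. The diagonal weights stay at $1$ because $u_{ii}\ge0$. Before clipping, the recursion is
$$h^+=\frac{1-s}{2(1+s)}h+\frac89,\qquad s^+=s-2\eta_2\Bigl(s-1+\frac{(h^+)^2}{(1+s)^2}\Bigr).$$
It has the fixed point $(h_*,s_*)=(\frac{28}{27},\frac59)$.

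For $h\ge0$ and $s\in[0,1]$, the value $h^+$ is nondecreasing in $h$ and nonincreasing in $s$. As a function of $(h^+,s)$, the value $s^+$ is decreasing in $h^+$, strictly increasing in $s$, and at most $1$. The first feature step gives $h=\frac89$. Hence all iterates with $k\ge1$ satisfy $0<h\le h_*$ and $s_*<s\le1$, and $s$ is never clipped.

The assumptions thus hold with $B=\frac{16}9$ and $c=\frac{14}9$, and $a+N\ell=\frac{305}{49}<7$. By Theorem 6, the sequence converges. Its limit is a fixed point, so it satisfies
$$h=\frac{16(1+s)}{9(1+3s)},\qquad(1-s)(1+3s)^2=\frac{256}{81}.$$
The left side of the second equation is strictly decreasing on $[s_*,1]$. The limit is therefore $(h_*,s_*)$.

Put $e=s-s_*>0$ and $g=h_*-h\ge0$. Up to errors $O(e^2+g^2)$,
$$g^+=g+\tfrac37(e-2g),\qquad e^+=e-\tfrac{6\eta_2}{49}(e-2g).$$
The positive quantity $z=e+\frac{2\eta_2}7g$ is comparable to $\|Z-Z^*\|$, and it satisfies $z^+=z+O(z^2)$. Hence $1/z_{k+1}\le1/z_k+O(1)$ for large $k$, which gives $z_k=\Omega(1/k)$. ∎
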